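\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}

\begin{document}

\title{Arbitrage Detected via Distributional Scaling:\\
a Sharp $2H-1$ Law and the Scaling Limits of Semimartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distribution-based Hurst estimators compare rescaled returns in Kolmogorov--Smirnov (KS) distance, and an exponent $H\neq1/2$ is read as market inefficiency. This inference is not automatic, since the distance misses the rare large returns that can turn a trend into a martingale. For $1/2<H<1$, we prove that the empirical return distributions of a semimartingale match those of fractional Brownian motion on at most a fraction $2H-1$ of the dyadic scales, almost surely and in the limit of small KS tolerance. A square-integrable martingale attains this fraction. The bound needs no stationarity, path continuity or moments, and holds for every continuous target law with tails $o(r^{-1/H})$. We then prove that scaling limits of index $H\in(0,1)$ are mixtures of martingales in two settings: a semimartingale at small scales around a uniformly chosen time, and a martingale with stationary increments in $L^p$, $p>1$, at large scales. In both, a nonzero limit law forces $H\ge1/2$, and its moment of order $1/H$ is infinite if $H>1/2$. For $p=1$ the large-scale result fails: a martingale with stationary ergodic increments can converge to fractional Brownian motion of any index.
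\end{abstract}

\textbf{Keywords:} Hurst exponent; Kolmogorov--Smirnov distance; Semimartingales; Tangent processes; Market efficiency

\section{Introduction}\label{sec:intro}

Fractional Brownian motion (fBm) is the reference model for prices whose returns over a horizon $h$ have size $h^H$. For $H\ne1/2$ it is not a semimartingale and it admits arbitrage \cite{Rogers}. An estimated Hurst exponent different from $1/2$ is therefore often taken as evidence against weak-form efficiency \cite{Fama}.

Heavy tails make moment-based estimates of $H$ fragile. Bianchi \cite{Bianchi} proposed instead to rescale the returns at several horizons and to minimize the Kolmogorov--Smirnov (KS) distance between their empirical distributions. Angelini and Bianchi \cite{AB} addressed the dependence between these samples. Angelini \cite{Angelini} studied the null distribution under fBm, using a Gr\"unwald--Letnikov (GL) filter, and classified equity indices as persistent, anti-persistent or neutral. He cautions that the outcome describes scaling and does not test for arbitrage. This leaves open the question on which the economic reading rests: \emph{can an efficient market, or merely an arbitrage-free one, display the return distributions of a fractional process?}

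Partial answers are classical. A stable L\'evy martingale scales with $H>1/2$ through its heavy tails, which is the Noah effect of \cite{MW}. Martingale diffusions can scale with any exponent from one fixed time origin \cite{BGM}, but this says little about returns pooled along a path. Pooled small increments have been analyzed for Brownian motion \cite{Wschebor} and for It\^o semimartingales that are assumed to be locally Gaussian or stable \cite{TT}. For general processes, scaling limits are self-similar \cite{Lamperti}, and tangent processes have stationary increments at almost every time \cite{Falconer}. Sums of stationary martingale differences have been studied under moment bounds on the normalized sums \cite{EJ}. Sums of general ergodic sequences can have any limit law \cite{TW,AW}.

The obstacle to a general answer is that the KS distance controls no moment. The quadratic variation argument that excludes fBm is unavailable, because the quadratic variation of a semimartingale may come from a vanishing proportion of its returns. The theorems stating that limits of martingales are martingales \cite[Section IX.1]{JS} are also unavailable, because they require uniform integrability or bounded jumps. Indeed, on a fixed finite grid a martingale can coincide with fBm with probability arbitrarily close to one.

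We overcome this by following one quantity across scales: the conditional mean absolute return, which is the fair price of a straddle. Up to constants and on logarithmic average, it grows at least like the square root of the horizon. It grows linearly when a trend is being paid for by rare events. A martingale that imitates fBm on a fraction $d$ of the scales thus has a straddle exponent of at least $d+(1-d)/2$. This exponent cannot exceed $H$, which gives $d\le2H-1$.

The paper turns this mechanism into two main results.
\begin{itemize}
\item \emph{A sharp pathwise bound} (Theorem~\ref{thm:density}). Let $1/2<H<1$, and fix a continuous target law with tails $o(r^{-1/H})$. For each $\varepsilon>0$ there is a KS tolerance, the same for all semimartingales, that is almost surely met on a set of dyadic scales of upper density at most $2H-1+\varepsilon$. For the Gaussian target the constant $2H-1$ is attained.
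\item \emph{A description of the scaling limits} (Theorem~\ref{thm:limit}). For $0<H<1$, the small-scale limits of semimartingales at a uniformly chosen time are exactly the self-similar mixtures of martingales with stationary increments. Large-scale limits of martingales with stationary increments belong to the same class if a moment of order $p>1$ is finite. With a first moment only, such martingales approximate the sums of every centered ergodic sequence (Theorem~\ref{thm:L1}).
\end{itemize}

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:KS} proves the straddle inequality and the pathwise bound. Section~\ref{sec:limits} treats scaling limits, Section~\ref{sec:finance} gives the financial consequences, and Section~\ref{sec:conclusion} concludes. The two constructions are in the appendices.

\section{Preliminaries and problem statement}\label{sec:prelim}

Continuous-time processes are c\`adl\`ag and filtrations satisfy the usual conditions. Every semimartingale can be written as
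\begin{equation}\label{eq:decomp}
X=X_0+M+V,\qquad M_0=V_0=0,
\end{equation}
where $M$ is a local martingale with jumps bounded by $1$ and $V$ has finite variation \cite[Chapter III]{Protter}. Throughout, $\psi(z)=z^2\wedge|z|$.

\begin{definition}
Let $1/2<H<1$. A probability law $\mu$ on $\mathbb R$ is \emph{$H$-light} if
\[
\bar\mu(r):=\mu(|y|>r)=o(r^{-1/H}),\qquad r\to\infty.
\]
\end{definition}

Every law with finite variance is $H$-light. We have
$\int\psi(y/r)\,\mu(dy)=2r^{-2}\int_0^rs\bar\mu(s)\,ds+r^{-1}\int_r^\infty\bar\mu(s)\,ds$.
Since $1<1/H<2$, an $H$-light law has a finite mean and satisfies
\begin{equation}\label{eq:light}
n\int\psi(n^{-H}y)\,\mu(dy)\longrightarrow0,\qquad n\to\infty.
\end{equation}

\begin{definition}
A process $(Z_t)_{t\ge0}$ with $Z_0=0$ is a \emph{mixture of martingales} if, for some filtration $(\cG_t)$ to which it is adapted, $\E[|Z_t|\mid\cG_0]<\infty$ and $\E[Z_t\mid\cG_s]=Z_s$ almost surely for $s\le t$. We denote by $\cM_H$ the set of laws of such processes that are $H$-self-similar and have stationary increments.
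\end{definition}

Such a process is a martingale conditionally on $\cG_0$, and hence a local martingale. The class $\cM_H$ is the benchmark for efficient scaling. Standard arguments restrict its members as follows.

\begin{proposition}[Self-similar benchmark]\label{prop:bench}
Let $0<H<1$, let the law of $Z$ belong to $\cM_H$, and suppose that the law $\mu$ of $Z_1$ is not $\delta_0$. Then $H\ge1/2$. If $H=1/2$, then $Z$ has the law of $\sigma B$, with $B$ a Brownian motion and $\sigma\ge0$ independent of $B$. If $H>1/2$, then $\mu$ is not $H$-light.
\end{proposition}

\begin{proof}
The quadratic variation $Q=[Z]$ is a limit in probability of sums of squared increments. It is therefore $2H$-self-similar with stationary increments. Also $\Prob(Q_1>0)>0$, because $\mu\ne\delta_0$. Monotone functions are differentiable almost everywhere. By Fubini's theorem and stationarity of the increments, $\sigma^2=\lim_{h\downarrow0}Q_h/h$ exists and is finite almost surely. Moreover,
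\[
(Q_{th}/h)_{t\ge0}\overset{d}{=}h^{2H-1}(Q_t)_{t\ge0}.
\]
Letting $h\downarrow0$ excludes $H<1/2$. For $H=1/2$ it shows that $Q_t=\sigma^2t$. Then $Z$ is continuous, $\sigma$ is $\cG_0$-measurable, and L\'evy's characterization applies. For $H>1/2$, subadditivity of $z\mapsto1\wedge z$ gives
\[
0<\E[1\wedge Q_1]\le\liminf_{n\to\infty}n\,\E\big[1\wedge(n^{-H}Z_1)^2\big].
\]
As $1\wedge z^2\le\psi(z)$, this is incompatible with \eqref{eq:light}.
\end{proof}

\subsection{Problem Statement and the Rare-Event Issue}

Let $X$ be observed on $[0,1]$. A dyadic interval $I\subset[0,1]$ has \emph{level} $k$ if its length is $2^{-k}$. We write $\Delta_IX$ for the increment of $X$ over $I$, and $\langle\cdot\rangle_k$ for the average over the $2^k$ intervals of level $k$. Given $H$, a continuous distribution function $F$ and a scale $\sigma>0$, set
\[
\widehat F_k(y)=\big\langle\ind\{2^{kH}\Delta_IX\le y\}\big\rangle_k,
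\qquad
D_k(\sigma)=\sup_{y\in\mathbb R}\big|\widehat F_k(\sigma y)-F(y)\big|.
\]
If $D_k(\sigma)\le\delta$ at two levels, the two-sample KS distance between the rescaled returns at these levels is at most $2\delta$. Thus $D_k$ combines the criterion of \cite{Bianchi,Angelini} with a check on the common shape. For fBm the target is the standard normal distribution function $\Phi$.

Finitely many levels cannot exclude a martingale. Let $g_1,\dots,g_n$ be integrable returns and $m_j=\E[g_j\mid g_1,\dots,g_{j-1}]$. Let $\beta_j$ be independent Bernoulli variables of mean $\eta$, independent of $g$. Then
\begin{equation}\label{eq:hide}
\xi_j=g_j-\eta^{-1}\beta_jm_j
\end{equation}
are martingale differences, and they all equal $g_j$ with probability at least $1-n\eta$. This is a conditional form of the Bahadur--Savage argument \cite{BS}. The compensating jumps do become visible at longer horizons. The problem is to decide on how many scales they can be hidden at once.

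\section{Kolmogorov--Smirnov scaling of semimartingales}\label{sec:KS}

\subsection{Straddle inequality}

Fix an integer $K\ge2$. For an integrable variable $\xi$ and a $\sigma$-field $\cG$, define the \emph{straddle price} and its \emph{tail share} by
\[
A=\E[|\xi|\mid\cG],\qquad
\theta=A^{-1}\,\E\big[|\xi|\ind\{|\xi|>KA\}\mid\cG\big]\in[0,1],
\]
with $\theta=0$ if $A=0$. The tail share is unchanged when $\xi$ is multiplied by a positive constant, and it is nonincreasing in $K$.

Let $f(z)=\sqrt{1+z^2}-1$ and $\mathcal B(w,z)=f(w+z)-f(w)-f'(w)z$. We have $|f'|\le1$, $0<f''\le1$, and $f''\ge5^{-3/2}$ on $[-2,2]$. Taylor's formula with integral remainder gives
\begin{equation}\label{eq:breg}
0\le\mathcal B(w,z)\le2\psi(z),\qquad\text{and}\qquad
\mathcal B(w,z)\ge\psi(z)/23\quad\text{if }|w|\le1.
\end{equation}
For a martingale $W_j=\xi_1+\dots+\xi_j$ with filtration $(\cG_j)_{j\ge0}$,
\begin{equation}\label{eq:ito}
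\E[f(W_n)\mid\cG_0]=\sum_{j=1}^n\E[\mathcal B(W_{j-1},\xi_j)\mid\cG_0].
\end{equation}
Finally, put $\varrho(r)=r\log(1+1/r)$. This function is increasing and continuous on $[0,\infty]$, with $\varrho(0)=0$ and $\varrho(\infty)=1$.

The next lemma rests on a weak-type estimate in the manner of Burkholder \cite{Burkholder}. Its point is the factor $\sqrt K+K\theta_j$, which passes from diffusive to linear growth as the tail share increases.

\begin{lemma}[Straddle inequality]\label{lem:key}
Let $W_j=\xi_1+\dots+\xi_j$, $0\le j\le K$, be a martingale with filtration $(\cG_j)$. Let $A_j$ and $\theta_j$ be the straddle price and tail share of $\xi_j$ given $\cG_{j-1}$, and let $A=\E[|W_K|\mid\cG_0]$. For each constant $\beta>0$,
\[
\frac1K\sum_{j=1}^K\log\Big(1+\frac{(\sqrt K+K\theta_j)A_j}{\beta}\Big)\le\log\Big(1+\frac A\beta\Big)+Y,
\]
where $Y\ge0$ is $\cG_K$-measurable, $\Prob(Y>s)\le96e^{-s}$ for $s>0$, and $\E[Y\mid\cG_0]\le96\,\varrho(A/\beta)$.
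\end{lemma}

\begin{proof}
Set $R=\sum_j(K^{-1/2}+\theta_j)A_j$ and $w_j=\frac12(K^{-1/2}+\ind\{|\xi_j|>KA_j\})\in[0,1]$. By Markov's inequality, $\E[w_j^2\mid\cG_{j-1}]\le1/K$. Since $|z|w\le\psi(z)+w^2$ for $w\in[0,1]$,
\[
\frac R2=\sum_j\E[|\xi_j|w_j\mid\cG_{j-1}]\le1+\sum_j\E[\psi(\xi_j)\mid\cG_{j-1}].
\]
So, on $\{R>4\}$, either $\max_j|W_j|>1$ or
\[
\sum_j\ind\{|W_{j-1}|\le1\}\,\E[\psi(\xi_j)\mid\cG_{j-1}]>1.
\]
Given $\cG_0$, the first event has probability at most $A$ by Doob's inequality. The second has probability at most $23A$ by \eqref{eq:breg}, \eqref{eq:ito} and $f(z)\le|z|$. By homogeneity,
\[
\Prob(R>\lambda\mid\cG_0)\le96A/\lambda,\qquad\lambda>0.
\]
Take $Y=\log^+[(\beta+R)/(\beta+A)]$. The stated inequality follows from concavity of the logarithm. With $r=A/\beta$,
\[
\Prob(Y>s\mid\cG_0)\le\frac{96\,r}{e^s(1+r)-1}\le96e^{-s}.
\]
The integral of the middle term over $s>0$ is $96\varrho(r)$.
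\end{proof}

\subsection{Maximal fraction of fractional scales}

\begin{theorem}[The $2H-1$ law]\label{thm:density}
Let $F$ be a continuous distribution function.
\begin{enumerate}
\item[(i)] If $0<H<1/2$, then for every semimartingale on $[0,1]$, almost surely, $\liminf_kD_k(\sigma)\ge1/2$ for all $\sigma>0$.
\item[(ii)] Let $1/2<H<1$ and let $F$ be $H$-light. For each $\varepsilon>0$ there is $\delta=\delta(H,F,\varepsilon)>0$ such that, for every semimartingale on $[0,1]$, almost surely,
\begin{equation}\label{eq:density}
\limsup_{N\to\infty}\frac1N\,\#\{k\le N:D_k(\sigma)\le\delta\}\le2H-1+\varepsilon
\qquad\text{for all }\sigma>0.
\end{equation}
\item[(iii)] Let $1/2<H<1$ and $F=\Phi$. There are a square-integrable martingale on $[0,1]$ and a deterministic set $\mathcal K\subset\mathbb N$ of density $2H-1$ such that $D_k(1)\to0$ almost surely along $\mathcal K$.
\end{enumerate}
\end{theorem}

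\begin{proof}
Part (iii) is proved in Appendix~\ref{app:sharp}.

\emph{Step 1: reductions and part (i).} In \eqref{eq:decomp},
\[
\langle2^{kH}|\Delta_IV|\rangle_k\le2^{k(H-1)}\int_0^1|dV|\longrightarrow0.
\]
As $F$ is uniformly continuous, removing $V$ changes $D_k(\sigma)$ by $o(1)$. By stopping, $M$ agrees on $[0,1]$ with a bounded martingale outside an event of arbitrarily small probability. Also,
\[
|D_k(\sigma)-D_k(\sigma')|\le\sup_y|F(y/\sigma)-F(y/\sigma')|,
\]
which tends to $0$ as $\sigma'\to\sigma$. Hence rational $\sigma$ suffice, after a reduction of $\delta$ by a fixed factor. Replacing $X$ by $X/\sigma$, we may assume that $X$ is a bounded martingale with $X_0=0$ and that $\sigma=1$. Write $D_k=D_k(1)$.

For $I$ of level $k$, put $Z_I=2^{kH}\Delta_IX$. Then $\E\langle Z_I^2\rangle_k=2^{k(2H-1)}\E X_1^2$. If $H<1/2$ this is summable, so $\widehat F_k$ converges weakly to $\delta_0$ almost surely. This proves (i). From now on $H>1/2$.

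Let $\E_I$ and $\Prob_I$ denote conditioning on the past at the left endpoint of $I$. Suppose that variables $Y_I$ are measurable at the right endpoint of $I$ and that $\sup_I\E Y_I^2<\infty$. Then
\begin{equation}\label{eq:LLN}
\langle Y_I-\E_IY_I\rangle_k\longrightarrow0\quad\text{almost surely},
\end{equation}
because the second moment of this average is $O(2^{-k})$ by orthogonality.

\emph{Step 2: choice of constants.} Fix $\eta\in(0,1/6)$. Choose $r\in(0,1]$ with $F(r)-F(-r)\le\eta$, and put
\[
c=f(r)/2,\qquad\Lambda=\eta^{-1}\Big(1+\int|y|\,dF(y)\Big).
\]
By \eqref{eq:light} there is an integer $l_0\ge1$ with $2^l\int\psi(2^{-lH}y)\,dF(y)\le\eta c/8$ for all $l\ge l_0$. Put
\[
l_1=\lceil l_0/\eta\rceil,\qquad c_0=2^{-l_1-3}c,\qquad c_1=c_0/(1+4\Lambda).
\]
Only now choose $K=2^m$ with $m\ge1$, and set $T=4K\Lambda$ and $\delta=2^{-l_1-6}\eta c/T$. In particular, $c_1$ does not depend on $K$.

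Call a level $k$ \emph{matched} if $D_k\le\delta$. Call it \emph{paired} if $k$ and $k+l$ are both matched for some $l\in[l_0,l_1]$. Among $l_1$ consecutive levels, at most $l_0$ are matched but not paired. Such levels therefore have upper density at most $\eta$.

\emph{Step 3: paired levels have large tail shares.} Let $x_I=\E_I|Z_I|$ and let $\theta_I$ be the corresponding tail share. We claim that, almost surely, at every sufficiently large paired level,
\begin{equation}\label{eq:escape}
x_I\theta_I\ge c_1(1+x_I)\quad\text{for a proportion at least }1-6\eta\text{ of the intervals }I.
\end{equation}
Let $k$ and $k+l$ be matched, with $l_0\le l\le l_1$. For $I$ of level $k$, write $Z_I=\sum_{J\subset I}\zeta_J$, where $J$ has level $k+l$ and $\zeta_J=2^{-lH}Z_J$. At a matched level, the empirical mean of a function of total variation $v$ is within $v\delta$ of its mean under $F$. Together with \eqref{eq:LLN}, this gives, for large $k$,
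\[
\big\langle\Prob_I(|Z_I|\le r)\big\rangle_k\le2\eta,\qquad
\big\langle\E_I[|Z_I|\wedge T]\big\rangle_k\le\eta\Lambda,\qquad
\Big\langle\E_I\sum_{J\subset I}\psi(|\zeta_J|\wedge2T)\Big\rangle_k\le\frac{\eta c}4.
\]
Here the KS errors are at most $2\delta$, $2T\delta$ and $2^l\cdot4T\delta\le\eta c/16$, respectively. By Markov's inequality, all but a proportion $6\eta$ of the intervals satisfy
\begin{equation}\label{eq:three}
\Prob_I(|Z_I|>r)\ge\frac12,\qquad
\E_I[|Z_I|\wedge T]\le\Lambda,\qquad
\E_I\sum_{J\subset I}\psi(|\zeta_J|\wedge2T)\le\frac c4.
\end{equation}

Fix such an interval and set $y=\E_I(|Z_I|-T)^+$. Each $\zeta_J$ is the difference of two partial sums of a martingale that ends at $Z_I$. Conditional Jensen's inequality thus gives $\E_I(|\zeta_J|-2T)^+\le2y$. Moreover, $\psi(z)=\psi(|z|\wedge2T)+(|z|-2T)^+$. By \eqref{eq:breg}, \eqref{eq:ito} and \eqref{eq:three},
\[
c\le\E_If(Z_I)\le2\,\E_I\sum_{J\subset I}\psi(\zeta_J)\le\frac c2+2^{l+2}y.
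\]
Hence $y\ge c_0$. If $x_I\le4\Lambda$, then $Kx_I\le T$ and $x_I\theta_I\ge y\ge c_1(1+x_I)$. If $x_I>4\Lambda$, then $Kx_I>T$ and
\[
x_I(1-\theta_I)=\E_I\big[|Z_I|\ind\{|Z_I|\le Kx_I\}\big]\le\frac{Kx_I}T\,\E_I[|Z_I|\wedge T]\le\frac{x_I}4.
\]
In that case $x_I\theta_I\ge3x_I/4\ge(1+x_I)/2$. This proves \eqref{eq:escape}.

\emph{Step 4: summation over levels.} Let $\Psi_k=\langle\log(1+x_I)\rangle_k\ge0$. Apply Lemma~\ref{lem:key} to each interval of level $k-m$ and its $K$ subintervals of level $k$, with $\beta=2^{-(k-m)H}$. Applying \eqref{eq:LLN} to the error terms $Y$, we obtain, almost surely for large $k$,
\[
\Big\langle\log\big(1+(K^{1/2-H}+K^{1-H}\theta_I)x_I\big)\Big\rangle_k\le\Psi_{k-m}+97.
\]
Each term on the left is at least $\log(1+x_I)+(\frac12-H)\log K$. A term satisfying \eqref{eq:escape} is at least $\log(1+x_I)+(1-H)\log K+\log c_1$. With $C_1=97-\log c_1$, it follows that
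\[
\Psi_{k-m}-\Psi_k\ge\Big(\frac12-H+\frac{1-6\eta}2\,\ind\{k\text{ is paired}\}\Big)\log K-C_1
\]
for all $k$ from some finite random level $k_0\ge m$ onwards. Sum over $k_0\le k\le N$. The left side is at most $\Psi_{k_0-m}+\dots+\Psi_{k_0-1}$, which does not depend on $N$. The upper density $d$ of the paired levels therefore satisfies
\[
(1-6\eta)\,d\le2H-1+2C_1/\log K.
\]
The matched levels have upper density at most $d+\eta$. Taking $\eta$ small and then $K$ large proves (ii).
\end{proof}

\begin{remark}\label{rmk:stable}
The tail condition cannot be relaxed from $o(r^{-1/H})$ to $O(r^{-1/H})$. A symmetric $1/H$-stable L\'evy process is a martingale. With $F$ its distribution function at time one, $D_k(1)\to0$ almost surely along all levels. Brownian motion does the same at $H=1/2$. For the Gaussian target, the largest attainable fraction of scales is thus $0$ for $H<1/2$, $1$ at $H=1/2$, and $2H-1$ for $1/2<H<1$.
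\end{remark}

\section{Scaling limits of efficient prices}\label{sec:limits}

We now allow any shape, and suppose that the rescaled return distributions converge. There are two settings.
\begin{itemize}
\item[(S)] \emph{Small scales.} $X$ is a semimartingale on $[0,1]$, held constant after time $1$. The time $\tau$ is uniform on $[0,1]$ and independent of the filtration. We set $Z^{(h)}_t=(X_{\tau+th}-X_\tau)/b(h)$ and let $h\downarrow0$.
\item[(L)] \emph{Large scales.} $(\xi_j)_{j\in\mathbb Z}$ is a stationary martingale difference sequence for its natural filtration $(\cF_j)$, with $\E|\xi_0|^p<\infty$ for some $p>1$. We set $S_n=\xi_1+\dots+\xi_n$ and $Z^{(h)}_t=S_{\lfloor th\rfloor}/b(h)$, and let $h\uparrow\infty$.
\end{itemize}
In both, $b>0$ is regularly varying with index $H\in(0,1)$ in the relevant limit. We may take $b$ continuous on $(0,\infty)$. The law of $Z^{(h)}_1$ is the mean of the empirical distribution of all overlapping returns, which are the crossed increments of \cite{Angelini}. Ergodicity is not assumed.

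\subsection{Martingale structure of the limit}

\begin{theorem}[Scaling limits are mixtures of martingales]\label{thm:limit}
In setting (S) or (L), suppose that $Z^{(h)}_1$ converges in law to $\mu\neq\delta_0$.
\begin{enumerate}
\item[(i)] The law $\mu$ is the time-one marginal of an element of $\cM_H$. If all finite-dimensional distributions of $Z^{(h)}$ converge, their limits are those of an element of $\cM_H$.
\item[(ii)] Either $H=1/2$ and $\mu$ is a scale mixture of centered normal laws, or $H>1/2$ and
\[
\limsup_{r\to\infty}r^{1/H}\mu(|y|>r)>0.
\]
In the second case $\int|y|^{1/H}\mu(dy)=\infty$.
\end{enumerate}
Conversely, every element of $\cM_H$ is a limit in setting (S).
\end{theorem}

\begin{proof}
Part (ii) follows from (i) and Proposition~\ref{prop:bench}. For the converse, take $X=Z$ on $[0,1]$ and $b(h)=h^H$. To prove (i) we randomize the scale, as is done for sceneries of fractal measures \cite{Hochman}. Lemma~\ref{lem:key} will then yield a conditional form of uniform integrability.

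\emph{Step 1: random scales.} Let $T$ be large, let $U$ be independent of everything else, and put $h=e^U$.

In setting (L), let $U$ have density $1/(u\log T)$ on $[T,T^2]$. Put $Z^T=Z^{(h)}$ and $\cH^T=\cF_0\vee\sigma(U)$.

In setting (S), let $U$ be uniform on $[-T,0]$. Let $M^T$ be the process $M$ of \eqref{eq:decomp}, stopped on leaving $[-T,T]$. It is a martingale bounded by $T+1$. Put $Z^T_t=(M^T_{\tau+th}-M^T_\tau)/b(h)$. Let $\cH^T$ be the past at time $\tau$ in the filtration enlarged initially by $(\tau,U)$. Using $M^T$ in place of $X$ changes $Z_t^T$ by $o_P(1)$ as $T\to\infty$. Indeed, $M^T=M$ with probability tending to one, $\int_0^1|V_{s+th}-V_s|\,ds\le th\int_0^1|dV|$, and $h/b(h)\to0$ in probability.

In both settings $Z^T$ is a martingale in a filtration starting at $\cH^T$. We have $Z^T_1\Rightarrow\mu$, and $Z^T$ inherits any finite-dimensional convergence of $Z^{(h)}$. Also,
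\begin{equation}\label{eq:TV}
d_{TV}(U+\ell,U)\longrightarrow0\qquad\text{for each fixed }\ell\in\mathbb R.
\end{equation}

\emph{Step 2: the averaged inequality.} Let $x^T$ and $\theta_K^T$ be the straddle price and tail share of $Z_1^T$ given $\cH^T$. Put $\gamma^T_K=\frac12(K^{1/2-H}+K^{1-H}\theta^T_K)$. We claim that there is $\kappa\in[0,1-H)$ such that, for fixed $K\ge2$ and $L,r\ge1$,
\begin{equation}\label{eq:avg}
\E\log\frac{L+\gamma_K^Tx^T}{L+x^T}\le\kappa\,\Prob(x^T\ge r)\log K+96\,\E\varrho(x^T/L)+o(1).
\end{equation}
Write $\ell=\log K$. In the relevant limit, $b(Ke^u)\le2K^Hb(e^u)$ eventually.

In setting (L), let $x(u)$ and $\gamma(u)$ be the values of $x^T$ and $\gamma^T_K$ given $U=u$. Put $\Psi(u)=\E\log(1+x(u)/L)$. Apply Lemma~\ref{lem:key} to $K$ consecutive blocks of length $\lfloor e^u\rfloor$, with $\beta=Lb(Ke^u)$. Note that $K\lfloor e^u\rfloor\le\lfloor Ke^u\rfloor$ and that $\E[|S_n|\mid\cF_0]$ is nondecreasing in $n$. By stationarity, for large $u$,
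\begin{equation}\label{eq:step}
\E\log\frac{L+\gamma(u)x(u)}{L+x(u)}\le\Psi(u+\ell)-\Psi(u)+96\,\E\varrho\big(x(u+\ell)/L\big).
\end{equation}
We may assume $p\le2$. The von Bahr--Esseen inequality \cite{vBE} gives $\E|S_n|^p\le2n\E|\xi_0|^p$. Choose $\kappa$ with $(1/p-H)^+<\kappa<1-H$. Then $\E x(u)\le e^{\kappa u}$ for large $u$. From
\[
\log(1+x)\le\log(1+r)+\kappa u\ind\{x\ge r\}+xe^{-\kappa u}
\]
we get $\Psi(u)\le\log(1+r)+\kappa u\,\Prob(x(u)\ge r)+1$. In particular $\Psi(u)=O(u)$, and a change of variable gives
\[
\E[\Psi(U+\ell)-\Psi(U)]=\frac1{\log T}\Big(\ell\int_T^{T^2}\frac{\Psi(u)}{u^2}\,du+O(1)\Big)\le\ell\kappa\,\Prob(x^T\ge r)+o(1).
\]
Averaging \eqref{eq:step} and using \eqref{eq:TV} proves \eqref{eq:avg}.

In setting (S), put $M^T_s=0$ and $\cF_s=\cF_0$ for $s<0$. Define
\[
x(s,u)=\frac{\E[|M^T_{s+e^u}-M^T_s|\mid\cF_s]}{b(e^u)},\qquad
\Psi(u)=\int_{\mathbb R}\E\log\big(1+x(s,u)/L\big)\,ds,
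\]
and define $\gamma(s,u)$ accordingly. Note that $x(s,u)=0$ unless $s\in[-e^u,1]$. Apply Lemma~\ref{lem:key} on $[s,s+Ke^u]$ with the same $\beta$, and integrate over $s\in\mathbb R$. For $u\le u_0$, where $u_0<0$ does not depend on $T$,
\[
\int_{\mathbb R}\E\log\frac{L+\gamma(s,u)x(s,u)}{L+x(s,u)}\,ds
\le\Psi(u+\ell)-\Psi(u)+96\int_{\mathbb R}\E\varrho\big(x(s,u+\ell)/L\big)\,ds.
\]
The two integrands are bounded by a constant depending only on $K$. Restricting both integrals to $[0,1]$ therefore costs $O(e^u)$. Integrate over $u\in[-T,u_0]$ and divide by $T$. Since $\Psi\ge0$, the terms in $\Psi$ contribute at most
\[
\frac1T\int_{u_0}^{u_0+\ell}\Psi(u)\,du=O\Big(\frac{\log T}T\Big).
\]
Together with \eqref{eq:TV}, this proves \eqref{eq:avg} with $\kappa=0$.

\emph{Step 3: the straddle price stays finite.} Pass to a sequence $T\to\infty$ along which $(x^T,\theta_2^T,\theta_3^T,\dots)$ converges in law in the compact space $[0,\infty]\times[0,1]^{\mathbb N}$. Denote the limit by $(x,\theta_2,\theta_3,\dots)$, define $\gamma_K$ from $\theta_K$ as before, and put $q=\Prob(x=\infty)$. The integrand on the left of \eqref{eq:avg} extends continuously to $x=\infty$, with value $\log\gamma_K$. Letting $T\to\infty$ and then $r\to\infty$ gives
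\begin{equation}\label{eq:lim}
\E\log\frac{L+\gamma_Kx}{L+x}\le\kappa q\log K+96\,\E\varrho(x/L).
\end{equation}
By the definition of the tail share,
\[
(1-\theta_K^T-r/x^T)^+\le K\,\Prob(|Z^T_1|>r\mid\cH^T),
\]
where the left side is $0$ if $x^T=0$. It follows that $\E[(1-\theta_K)\ind\{x=\infty\}]\le K\mu(|y|\ge r)$ for every $r$. Thus $\theta_K=1$ almost surely on $\{x=\infty\}$. Letting $L\to\infty$ in \eqref{eq:lim}, bounded convergence yields
\[
q\log(K^{1-H}/2)\le\kappa q\log K+96q\qquad\text{for all }K\ge2.
\]
Since $\kappa<1-H$, we conclude that $q=0$.

\emph{Step 4: the tail share vanishes.} With $L=1$, \eqref{eq:lim} now reads
\[
\E\log\frac{1+\gamma_Kx}{1+x}\le96.
\]
Let $\theta_\infty$ be the decreasing limit of $\theta_K$. After division by $\log K$, the integrand is at least $-2$. Its lower limit as $K\to\infty$ is at least $(1-H)\ind\{x\theta_\infty>0\}$. Fatou's lemma gives $x\theta_\infty=0$ almost surely. Next,
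\[
1\wedge\E\big[(|Z_1^T|-r)^+\mid\cH^T\big]\le\ind\{Kx^T\ge r\}+1\wedge(x^T\theta_K^T).
\]
Take expectations and let $T$, $r$ and $K$ tend to infinity in this order. We obtain, for $t=1$ and along the chosen sequence,
\begin{equation}\label{eq:UI}
\lim_{r\to\infty}\limsup_T\,\E\Big[1\wedge\E\big[(|Z_t^T|-r)^+\mid\cH^T\big]\Big]=0.
\end{equation}
The variable $Z_t^T$ is $b(th)/b(h)$ times the variable $Z_1^T$ formed with $U+\log t$ in place of $U$. By \eqref{eq:TV} and regular variation, \eqref{eq:UI} holds for every $t>0$.

\emph{Step 5: passage to the limit.} By \eqref{eq:UI}, the variables $a_l^T=\E[|Z_l^T|\mid\cH^T]$ are tight for each integer $l\ge1$, and so is $Z_t^T$ for each $t$. Along a further subsequence,
\[
\big((Z_t^T)_{t\in\mathbb Q_+},(a_l^T)_{l\ge1}\big)\Rightarrow\big((Z_t)_{t\in\mathbb Q_+},(a_l)_{l\ge1}\big).
\]
Let $\cG_t$ be generated by all the $a_l$ and by $Z_s$, $s\le t$. Fix rationals $s\le t\le l$ and $n\ge1$. Let $G$ be a continuous function of finitely many of the variables generating $\cG_s$, with $|G|\le\ind\{a_l\le n\}$. Let $G^T$ be the same function of the approximating variables. Then $\E|G^TZ_v^T|\le n$ for rational $v\le l$, so $\E|GZ_v|\le n$.

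Let $\phi_r$ be truncation at $\pm r$. Since $\E[G^T(Z_t^T-Z_s^T)]=0$ and $(|Z^T|-r)^+$ is a submartingale,
\[
\big|\E\big[G^T(\phi_r(Z_t^T)-\phi_r(Z_s^T))\big]\big|\le2\,\E\Big[n\wedge\E\big[(|Z_l^T|-r)^+\mid\cH^T\big]\Big].
\]
Let $T\to\infty$ and then $r\to\infty$. By \eqref{eq:UI} and dominated convergence, $\E[G(Z_t-Z_s)]=0$. A monotone class argument shows that $Z$ is a martingale on $\mathbb Q_+$ conditionally on $\cG_0$.

By \eqref{eq:TV} and regular variation, $Z$ is $H$-self-similar under rational dilations. Its increments are stationary under rational shifts $s$. In (L) this follows from stationarity of $\xi$, since rounding changes a sum by at most one term. In (S) it holds because, given $h$, the laws of $\tau+sh$ and $\tau$ are within $sh$ in total variation. In particular $Z_t-Z_s\overset d=(t-s)^HZ_1$, so $Z$ is uniformly continuous in probability. Its right limits along the rationals define a c\`adl\`ag extension to $\mathbb R_+$. This extension is a mixture of martingales for the right-continuous augmentation of $(\cG_t)$. Its law belongs to $\cM_H$, and $Z_1$ has law $\mu$.
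\end{proof}

\subsection{The case of a first moment only}

In setting (L), the assumption $p>1$ was used only to obtain $\kappa<1-H$. Without it, the martingale property places no restriction on the scaling limit of a centered ergodic sequence.

\begin{theorem}[Universality of integrable martingales]\label{thm:L1}
Let $(g_t)_{t\in\mathbb Z}$ be stationary, ergodic, integrable and centered, and let $0<c_n\uparrow\infty$. On an extension of the probability space there is an integrable martingale difference sequence $(\xi_t)$, jointly stationary and ergodic with $(g_t)$, such that
\[
\frac1{c_n}\max_{1\le t\le n}\Big|\sum_{s=1}^t(\xi_s-g_s)\Big|\overset{P}{\longrightarrow}0.
\]
In particular, for every $H\in(0,1)$ there is a martingale $S$ with stationary ergodic increments such that $n^{-H}S_{\lfloor nt\rfloor}$ converges in law in $D[0,1]$ to fBm of index $H$.
\end{theorem}

\begin{proof}
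See Appendix~\ref{app:L1} for the first assertion. For the second, let $g$ be fractional Gaussian noise and $c_n=\log(n+1)$.
\end{proof}

\begin{remark}[GL filtering does not expose this martingale]
The GL coefficients of order $\alpha>0$ satisfy $\omega_k=O(k^{-1-\alpha})$. Let $e_{k,a}$ be the sum of $\xi_s-g_s$ over $-(k+1)a<s\le-ka$ in the last example. At horizon $a$, the filtered returns of $S$ and of fBm differ by $\sum_{k\ge0}\omega_ke_{k,a}$. The terms with $k\le a^{1/\alpha}$ contribute $o_P(\log a)$, by Theorem~\ref{thm:L1} and stationarity. The other terms have total $L^1$ norm $O(1)$, because $\|e_{k,a}\|_1=O(a)$. Hence the KS distance between the two filtered laws tends to $0$ as $a\to\infty$.
\end{remark}

\section{Financial applications}\label{sec:finance}

\subsection{Arbitrage}

An adapted, c\`adl\`ag, locally bounded price that admits no free lunch with vanishing risk for simple strategies is a semimartingale \cite[Theorem 7.2]{DS}. Since $e^X$ is a semimartingale if and only if $X$ is, Theorem~\ref{thm:density} has the following consequence.

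\begin{corollary}
Let $H$, $F$, $\varepsilon$ and $\delta$ be as in Theorem~\ref{thm:density}(ii). Let $X$ be an adapted c\`adl\`ag discounted log-price on $[0,1]$, with $e^X$ locally bounded. If \eqref{eq:density} fails with positive probability, then $e^X$ admits a free lunch with vanishing risk for simple strategies.
\end{corollary}

The hypothesis concerns only the histograms of the returns. It allows a small fixed proportion of arbitrary outliers at each matched scale, and arbitrary behavior at the other scales.

Absence of arbitrage is in general much weaker than the martingale property. For self-similar models, Theorem~\ref{thm:limit} in setting (S) with $b(h)=h^H$ closes this gap.

\begin{corollary}
If $0<H<1$, every $H$-self-similar semimartingale with stationary increments has the law of a mixture of martingales.
\end{corollary}

\subsection{Weak-Form Market Efficiency}

Suppose that excess returns are stationary with a finite moment of some order $p>1$. Suppose also that their sums, under a normalization of index $H\in(0,1)$, converge in law to $\mu\ne\delta_0$. Theorem~\ref{thm:limit} says what the labels of \cite{Angelini} then imply.

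An anti-persistent exponent $H<1/2$ contradicts the martingale hypothesis, whatever $\mu$ is. A persistent exponent $H>1/2$ contradicts it whenever $\mu$ is $H$-light, and in particular whenever $\mu$ has finite variance. Without information on $\mu$, persistence is inconclusive, by Remark~\ref{rmk:stable}. A comparison between scales must therefore be accompanied by a check on the shape before persistence is called inefficiency. Finally, the neutral exponent $H=1/2$ also contradicts the hypothesis if $\mu$ is not a scale mixture of centered normal laws, for instance if it is asymmetric.

\section{Conclusion}\label{sec:conclusion}

Rare jumps can hide a fractional trend from the KS distance on any finite set of scales, but not on all scales. For Gaussian scaling with $1/2<H<1$, the largest fraction of dyadic scales available to a semimartingale is $2H-1$ in the limit of small tolerance. The same inequality shows that scaling limits of index $H\in(0,1)$ retain a martingale structure. At small scales around a uniform time, this holds for all semimartingales. At large scales, it holds for martingales with stationary increments in $L^p$ when $p>1$, and it fails when $p=1$.

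Theorems~\ref{thm:density} and~\ref{thm:limit} concern unfiltered returns and are asymptotic in the number of scales. The tolerance $\delta$ given by the proof is too small for practical calibration, and its optimal size remains open.

\appendix

\section{Proof of the sharpness of $2H-1$}\label{app:sharp}

We prove Theorem~\ref{thm:density}(iii) by adding independent layers of the form \eqref{eq:hide}. Put $\lambda=2H-1$, $v_0=0$, and
\[
v_i=v_{i-1}+\big\lceil(i+\sqrt i)/\lambda\big\rceil,\qquad
\mathcal K_i=\mathbb N\cap[v_i-i+\sqrt i,\,v_i],\qquad
\mathcal K=\bigcup_{i\ge1}\mathcal K_i.
\]
Then $v_i-i\ge v_{i-1}\ge i-1$. Since $\#\mathcal K_i\sim i$ and $v_i-v_{i-1}\sim i/\lambda$, the set $\mathcal K$ has density $\lambda$.

For layer $i$, let $(g_j)_{1\le j\le2^{v_i}}$ consist of $2^{v_i-i}$ independent blocks, each made of $2^i$ consecutive terms of standard fractional Gaussian noise. Put $m_j=\E[g_j\mid g_1,\dots,g_{j-1}]$. Let $\beta_j$ be independent Bernoulli variables of mean $2^{-i}$, independent of $g$. Define the martingale
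\[
X^i_t=2^{-v_iH}\sum_{j\le t2^{v_i}}(g_j-2^i\beta_jm_j),\qquad0\le t\le1.
\]
Each summand has variance at most $2^{i+2}$. For $I$ of level $k\le v_{i-1}$, orthogonality gives
\begin{equation}\label{eq:layer}
\E\big(2^{kH}\Delta_IX^i\big)^2\le2^{i+2-\lambda(v_i-k)}\le2^{2-\sqrt i}.
\end{equation}
Take the layers independent. By \eqref{eq:layer} with $k=0$ and Doob's inequality, $X=\sum_iX^i$ is a c\`adl\`ag square-integrable martingale. For $k\in\mathcal K_i$ and $I$ of level $k$, split $2^{kH}\Delta_IX$ into four parts.
\begin{itemize}
\item The layers before $i$ jump only at multiples of $2^{-v_{i-1}}$. They affect a proportion at most $2^{v_{i-1}-k}\le2^{-\sqrt i}$ of the intervals.
\item The layers after $i$ contribute a term with second moment at most $4\sum_{j>i}2^{-\sqrt j}$, by \eqref{eq:layer}.
\item The Bernoulli part of layer $i$ is nonzero with probability at most $2^{v_i-k-i}\le2^{-\sqrt i}$.
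\item The Gaussian part of layer $i$ is standard normal, because $I$ lies within one block. At any given point, its empirical distribution function has variance at most $2^{-(v_i-i)}\le2^{1-i}$, because the blocks are independent.
\end{itemize}
All four bounds are summable over $k\in\mathcal K_i$ and $i\ge1$. Almost surely along $\mathcal K$, the empirical laws of the first three parts therefore converge to $\delta_0$, and the empirical distribution function of the fourth converges to $\Phi$ at every rational point. Hence $\widehat F_k$ converges weakly to $\Phi$. The convergence is uniform because $\Phi$ is continuous.\qed

\section{Proof of the universality of integrable martingales}\label{app:L1}

We prove Theorem~\ref{thm:L1}. Stage $i$ applies \eqref{eq:hide} during a proportion $\varepsilon_i=1/(i+1)$ of the time. It then undoes the compensating jumps by a moving average, which is passed on to the next stage. Since $\sum_i\varepsilon_i=\infty$, the whole drift is eventually removed. Since $\varepsilon_i\to0$, the operation is rarely visible at a given horizon.

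Stage $i$ uses an i.i.d.\ Bernoulli sequence $\beta^i$ and a stationary mixing Markov chain $\chi^i$ on $\{0,1\}$. These sequences are independent of each other and of $g$. The joint system is ergodic, being the product of an ergodic system and a mixing one. Let $\cF_t$ be generated by $g_s$, $\beta_s^i$ and $\chi^i_{s+1}$ for $s\le t$ and $i\ge1$. By independence, later stages do not alter conditional expectations computed at earlier ones. Write $(\mathsf A_LJ)_t=L^{-1}\sum_{s=0}^{L-1}J_{t-s}$.

\emph{Construction.} Start with $d^1=g$ and $N_1=1$. Suppose that an integer $N_i$ is given, together with a stationary, adapted, integrable and centered sequence $d^i$ that depends only on $g$ and the earlier stages. Put $\eta_i=2^{-i}/N_i$ and $m_t=\E[d^i_t\mid\cF_{t-1}]$. Make the following choices in order.
\begin{enumerate}
\item By truncating and recentering $m$, choose a bounded, centered, stationary and predictable sequence $\widetilde m$ with $\|m_0-\widetilde m_0\|_1\le\eta_i$.
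\item Let $\beta^i$ have mean $\eta_i$, and set $\widetilde J=\eta_i^{-1}\beta^i\widetilde m$. This sequence is bounded, centered and ergodic. By the ergodic theorem, choose $L_i$ with $\|(\mathsf A_{L_i}\widetilde J)_0\|_1\le\eta_i$. Put $B_i=L_i\|\widetilde J_0\|_\infty$.
\item Choose $N_{i+1}>N_i$ with $c_{N_{i+1}}\ge i(B_1+\dots+B_i)$.
\item Choose $\chi^i$ with $\Prob(\chi^i_0=1)=\varepsilon_i$, and so slow that it changes state in a given window of $L_i+N_{i+1}$ steps with probability at most $\eta_i/(1+B_i)$.
\end{enumerate}
Define $J^i=\chi^i\widetilde J$ and
\[
\xi^i=\chi^i(d^i-m+\widetilde m)-J^i,\qquad
d^{i+1}=(1-\chi^i)d^i+\chi^i(m-\widetilde m)+\mathsf A_{L_i}J^i.
\]
Since $\chi^i$ is predictable, $\E[\xi^i_t\mid\cF_{t-1}]=0$. The sequence $d^{i+1}$ is again stationary, adapted, integrable and centered. Moreover,
\begin{equation}\label{eq:cob}
d^i_t-\xi^i_t-d^{i+1}_t=J^i_t-(\mathsf A_{L_i}J^i)_t=U^i_t-U^i_{t-1},\qquad
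U^i_t=\sum_{s=0}^{L_i-1}\Big(1-\frac{s+1}{L_i}\Big)J^i_{t-s},
\end{equation}
and $|U^i_t|\le B_i$.

\emph{Convergence in $L^1$.} Distinguishing whether or not $\chi^i$ is constant on the averaging window gives $\|(\mathsf A_{L_i}J^i)_0\|_1\le2\eta_i$. With $r_i=\|d^i_0\|_1$, independence of $\chi^i$ then gives
\[
r_{i+1}\le(1-\varepsilon_i)r_i+3\eta_i,\qquad\|\xi^i_0\|_1\le2\varepsilon_i(r_i+\eta_i).
\]
As $\sum_i\eta_i\le1$, the sequence $r_i$ converges and $\sum_i\varepsilon_ir_i<\infty$. As $\sum_i\varepsilon_i=\infty$, its limit is $0$. Thus $\xi=\sum_i\xi^i$ converges in $L^1$ to a martingale difference sequence, jointly stationary and ergodic with $g$. By \eqref{eq:cob},
\[
\sum_{s=1}^t(g_s-\xi_s)=\sum_{j\ge1}(U^j_t-U^j_0)\qquad\text{in }L^1.
\]

\emph{Size of the error.} Let $N_i\le n<N_{i+1}$ with $i\ge2$, and consider all $t\le n$ at once.
\begin{itemize}
\item The terms $j<i$ contribute at most $2(B_1+\dots+B_{i-1})\le2c_n/(i-1)$.
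\item The term $j=i$ vanishes if $\chi^i=0$ on $(-L_i,n]$. This event has probability at least $1-\varepsilon_i-\eta_i$.
\item For $j>i$, the sequence $J^j$ vanishes on $[1,n]$ outside an event of probability at most $n\eta_j\le2^{-j}$. When it vanishes, $|U^j_t-U^j_0|\le\sum_{s=1}^n|(\mathsf A_{L_j}J^j)_s|$. This bound has mean at most $2n\eta_j\le2^{1-j}$.
\end{itemize}
Outside an event of probability at most $\varepsilon_i+2^{1-i}$, the maximal error is therefore bounded by $2c_n/(i-1)$ plus a variable of mean at most $2^{1-i}$. Since $i\to\infty$ as $n\to\infty$, the theorem follows.\qed

\end{document}
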